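# The Conditioning of High-Girth Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional-rank (COR) matrices of Abbe and Wigderson are explicit 0/1 matrices with about $sn$ rows and $n$ columns. They are designed so that a random fraction $p<s$ of the columns is linearly independent over every field. This paper asks how far these columns are from being dependent over the reals. After orthonormalizing the rows, their least singular value is at least $n^{-\alpha/2-o(1)}$ with high probability, where $\alpha=\log s/\log p$, and this exponent cannot be improved. The amplification of white noise, and of worst-case noise measured in $\ell_1$, is only $n^{o(1)}$. Hence real polar codes can be stably decoded from erasures at every rate below capacity.

## I. Introduction

Let $R$ be a real matrix with $n$ columns, and let $E$ contain each column index independently with probability $p$. If the columns in $E$ are linearly independent, a vector of $\ker R$ is determined by its entries outside $E$. Real entries, however, are only known approximately, so it matters how close these columns come to a dependence. Let $P$ be the orthogonal projection on the row space of $R$, and let $P_E$ be its principal submatrix on $E$. The relevant quantity is
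$$\lambda(E)=\lambda_{\min}(P_E)=\min\{\|Pf\|_2^2:\ \|f\|_2=1,\ \operatorname{supp}f\subseteq E\}.$$
It is the squared least singular value of the columns in $E$, once the rows of $R$ have been orthonormalized.

Abbe and Wigderson [1] call a matrix *high-girth* if its random columns are independent for every $p$ below its relative rank $s$. They select rows of the Sierpinski matrix according to their conditional ranks. Over $\mathbb F_2$ this gives the polar code for the erasure channel [2]. The analysis involves only ranks, and is the same over all fields. Does a matrix designed from ranks alone have any numerical stability?

There are two reasons to doubt it. First, the successive decoder feeds each recovered symbol into the later ones, and tracking its errors gives a bound exponential in $|E|$. Second, neighboring columns of $P$ have correlation about $1-s$, so the results on random submatrices of incoherent frames [3] do not apply.

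Real polar matrices have been proposed for noiseless compressed sensing [4], [5] and for distributed computation [6], [7]. The last two papers argue for stability from the simplicity of the decoder's arithmetic, and [7] proves condition number bounds for random $\pm1$ codes. The noise amplification $\operatorname{tr}P_E^{-1}$ is studied in [8] for several other frames, building on the limiting spectrum of random Fourier submatrices [9]. We are not aware of an earlier polynomial lower bound on $\lambda(E)$ for polar matrices at a constant erasure rate.

In this paper, we show that for all $p<s$, with high probability,
$$\lambda(E)\ge n^{-\log s/\log p-o(1)},$$
with equality along an infinite sequence of lengths. The exponent has a simple origin. The set $E$ typically contains a whole block of about $t=\log n/\log(1/p)$ columns, and such a block supports a unit vector with $\|Pf\|_2^2\approx s^t$. Most of the paper is devoted to showing that nothing worse happens.

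This has several implications. First, erasure decoding loses fewer than $\frac12\log_2 n$ bits of precision at any fixed rate below capacity. Second, the bad directions are so rare that white noise is amplified by only $n^{o(1)}$. Finally, the same blocks show that the row cutoff printed in [1] has to be lowered for the matrix to be high-girth (Remark 1).

## II. Conditional-Rank Matrices

### A. Notation

Logarithms are in base 2, $n=2^m$ and $\Omega_d=\{0,1\}^d$. A binary word $w$ has length $|w|$ and weight $\operatorname{wt}(w)$. Words of equal length are ordered lexicographically. We write $E\sim\mathrm{Ber}(p)$ when $E$ contains each element independently with probability $p$, and call $p$ its density. "With high probability" means with probability tending to 1 as $n\to\infty$.

For $f:\Omega_d\to\mathbb R$, let $\hat f(w)=\sum_x\chi_w(x)f(x)$, where $\chi_w(x)=(-1)^{w\cdot x}$. A *block of level $j$* is a set $\Omega_j\times\{y\}$. The blocks form a binary tree whose leaves are the points of $\Omega_d$.

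### B. The construction

Let $\ell(y)=2y-y^2$ and $r(y)=y^2$. Starting from $y$, read $w$ from left to right, applying $\ell$ for each 0 and $r$ for each 1. Call the result $\rho_w(y)$. Along a uniformly random word this process is a martingale. It satisfies
$$1-\rho_w(y)=\rho_{\bar w}(1-y),\qquad \rho_w(y)\ge y^{2^{\operatorname{wt}(w)}},\qquad 1-\rho_w(y)\ge(1-y)^{2^{|w|}},\tag{1}$$
where $\bar w$ is the complement of $w$.

The Sierpinski matrix $G_n=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes m}$ has entry $\prod_{i:w_i=1}x_i$ in row $w$ and column $x$. By [1, Lemma 1], $\rho_w(s)$ is the conditional rank of row $w$ at density $s$.

**Definition 1.** The COR matrix $R_n$ with parameter $s$ and cutoff $\theta_n$ consists of the rows of $G_n$ indexed by $H=\{w\in\Omega_m:\rho_w(s)>\theta_n\}$. We assume
$$\theta_n\le 1/2,\qquad \log(1/\theta_n)\le n^{o(1)}.$$

This covers $\theta_n=1/2$ and the usual choices $\theta_n=n^{-C}$. By [10], $|H|=sn+o(n)$.

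Since $\ell\ge r$ and both are increasing, $H$ is closed under changing a 1 into a 0. Since $\chi_w(x)=\prod_{i:w_i=1}(1-2x_i)$, the real row space of $R_n$ is spanned by $\{\chi_w:w\in H\}$. In particular, $P$ commutes with the translations of $\mathbb F_2^m$.

We often use the following inequality [11, Theorem 2.38]. If $\mathcal A$ is an increasing event, $\mathbb P_y$ is the law $\mathrm{Ber}(y)$, and $\gamma\ge1$, then
$$\mathbb P_{y^\gamma}(\mathcal A)\le\mathbb P_y(\mathcal A)^\gamma.\quad\text{In particular,}\quad\rho_w(y^\gamma)\le\rho_w(y)^\gamma.\tag{2}$$
The second statement follows because $\ell$ and $r$ are the probabilities of an OR and an AND. It was used for polar codes in [12].

## III. Conditioning of COR Matrices

### A. Main results

**Theorem 1.** *Fix $0<p<s<1$ and $\varepsilon>0$. Let $\alpha=\log s/\log p$ and $E\sim\mathrm{Ber}(p)$. The following hold with high probability.*

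*(a) $\lambda(E)\ge n^{-\alpha-\varepsilon}$.*

*(b) $\operatorname{tr}P_E^{-1}\le n^{1+\varepsilon}$.*

*(c) $\lambda(E)\le n^{-\alpha/2+\varepsilon}$. Along an infinite sequence of lengths depending only on $p$, $\lambda(E)\le n^{-\alpha+\varepsilon}$.*

Thus $\lambda(E)$ always decays polynomially, and $\alpha$ is the smallest exponent valid for all lengths. A subsequence appears in (c) because block sizes are powers of two. Parts (a) and (b) use only $\theta_n\le1/2$.

In the $\ell_1$ norm, even the worst case is subpolynomial.

**Theorem 2.** *For $0<p<s<1$ there is a constant $C$ with the following property. If $\theta_n\le n^{-C}$, $n$ is large and $E\sim\mathrm{Ber}(p)$, then with probability at least $1-1/n$,*
$$\|z\|_1\le n^{C/\log\log n}\,\|z1_{E^c}\|_1\qquad\text{for all }z\in\ker R_n.$$

**Remark 1.** The cutoff in [1] is $1-2^{-n^{0.49}}$. It gives full row rank at density $s$, as shown in [1, Theorem 2]. It does not give independent columns at all lower densities, as [1, Theorem 3] asserts. We show in Section V that its probabilistic girth is at most $s^{1/0.51}$. The repair is simple: with $\theta_n=n^{-2}$, a union bound over the discarded rows shows that $R_n$ is $s$-high-girth over every field.

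### B. A robust notion of independence

Both theorems come from a quantity that is compatible with the polar recursion.

**Definition 2.** For $A,E\subseteq\Omega_d$, define the seminorm
$$\|f\|_A=\min\{\|g\|_1:\hat g=\hat f\text{ on }A\}.$$
The *loss* $\Lambda(A,E)\in[0,\infty]$ is the least $\Lambda$ such that $\|f\|_1\le(2^\Lambda-1)\|f\|_A$ for all $f$ supported on $E$.

The loss increases with $E$ and decreases with $A$. Applying the definition to $f1_E$ gives, for arbitrary $f$,
$$\|f1_E\|_1\le(2^{\Lambda(A,E)}-1)\big(\|f\|_A+\|f1_{E^c}\|_1\big).\tag{3}$$

**Theorem 3.** *For $0<p<s<1$ there is a constant $C$ with the following property. Let*
$$A=\{w\in\Omega_m:\rho_w(s)>\tfrac12\}\cup\{w\in\Omega_m:\operatorname{wt}(w)\le C\log m,\ \rho_w(s)>n^{-C}\}.$$
*If $n$ is large and $E\sim\mathrm{Ber}(p)$, then $\Lambda(A,E)\le Cm/\log m$ with probability at least $1-1/n$.*

We now state the five lemmas behind Theorem 3. Their proofs are in the Appendix.

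For $w\in\Omega_k$, let $A_w=\{v:wv\in A\}$ and $f_w(y)=\sum_{x\in\Omega_k}\chi_w(x)f(x,y)$. Since $\widehat{f_w}(v)=\hat f(wv)$ and $\|g_w\|_1\le\|g\|_1$, we have
$$\|f_w\|_{A_w}\le\|f\|_A.\tag{4}$$
Column sets follow a different rule. Let $E_0$ be the set of $y$ for which at least one of $(0,y),(1,y)$ is in $E$, and let $E_1$ be the set for which both are. Iterating defines $E_w$. If $E\sim\mathrm{Ber}(p)$, then $E_w\sim\mathrm{Ber}(\rho_w(p))$.

The *pivots* of $E\subseteq\Omega_d$ are the words in $I(E)=\{w\in\Omega_d:E_w\neq\emptyset\}$. They are the order-shattered sets of [13]. Since $|E_0|+|E_1|=|E|$, there are exactly $|E|$ of them.

**Lemma 1.** *(a) $\Lambda(A,E)\le\Lambda(A_0,E_0)+\Lambda(A_1,E_1)$.*

*(b) $\Lambda(I(E),E)\le|E|$.*

*(c) If $f$ is supported on $E$ and $w\notin I(E)$, then $|\hat f(w)|\le2^{|E|}\sum_{v\in I(E),\,v<w}|\hat f(v)|$.*

Part (b) is the exponential bound mentioned in the introduction. To improve on it, we use the fact that polarization drives the densities $p$ and $s$ apart. For $0<x<x'<1$, define the *gap*
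$$\Delta_w(x,x')=\log\frac{\rho_w(x')}{\rho_w(x)}+\log\frac{1-\rho_w(x)}{1-\rho_w(x')}.$$

**Lemma 2.** *There is $C=C(x,x')$ such that the following hold, for words of all lengths.*

*(a) $\rho_w(x)\ge2^{-C\Delta_w}$ and $1-\rho_w(x')\ge2^{-C\Delta_w}$.*

*(b) $|w|\le C\Delta_w$.*

*(c) For $D\ge2$, at most $2^{C\log^2D}$ words have $\Delta_w\le D$. Hence $\sum_w2^{-\zeta\Delta_w}<\infty$ for every $\zeta>0$.*

A branch with a large gap either keeps almost all its rows or has very few erasures. The next two lemmas treat these cases. The first is the $\ell_1$ sampling argument of [14], [15] in a translation-invariant setting.

**Lemma 3.** *Let $d\le m$, $A\subseteq\Omega_d$ with $|A^c|\le\eta2^d$, and $E\sim\mathrm{Ber}(1-u)$. Then*
$$\mathbb P\{\Lambda(A,E)>\log(4/u)\}\le2n\,e^{-u/(256\eta)}.$$

**Lemma 4.** *Let $m$ be large, $1\le d\le m$, $\sigma>0$, $\delta\ge5\log m$, and $E\sim\mathrm{Ber}(2^{-\sigma-\delta})$ in $\Omega_d$. Suppose $A$ contains every $v\in\Omega_d$ with $\rho_v(2^{-\sigma})>1/2$ or $2^{\operatorname{wt}(v)}\le8m/\delta$. Then*
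$$\mathbb P\{\Lambda(A,E)>8m/\delta\}\le n^{-2}.$$

Adding these losses with Lemma 1(a) is not enough, because there are too many branches. The last lemma decodes a whole class of branches at once, so that only the largest loss in the class is paid.

**Lemma 5.** *Let $1\le k\le d$, partition $\Omega_k$ into classes $\mathcal C_0,\dots,\mathcal C_J$, and let $D_i$ be the union of the sets $E_w$ over $w\in\mathcal C_i\cup\dots\cup\mathcal C_J$. Then*
$$\Lambda(A,E)\le2\cdot4^k+\sum_{w\in\mathcal C_0}\Lambda(A_w,E_w\cup D_1)+\sum_{i\ge1}\max_{w\in\mathcal C_i}\Lambda(A_w,D_i),$$
*where an empty class contributes zero.*

## IV. Applications

### A. Coding for erasures

The real code $\ker R_n$ has rate $1-s+o(1)$. Suppose a codeword is erased on $E\sim\mathrm{Ber}(p)$, and its other entries are perturbed by a vector $\xi$. The least-squares decoder fills in $E$ so as to minimize the distance to the code. Its error on $E$ is $-B\xi$, where $B=P_E^{-1}P_{E,E^c}$. Since $P^2=P$,
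$$BB^{T}=P_E^{-1}-I.$$
By Theorem 1, with high probability the error is at most $n^{\alpha/2+\varepsilon}\|\xi\|_2$ for every $\xi$. If $\xi$ has uncorrelated centered entries of unit variance, the mean squared error per symbol is at most $n^{\varepsilon}$.

No decoder has a better worst-case exponent. Let $f$ be a least eigenvector of $P_E$. The codeword $z=f-Pf$ satisfies $\|z1_{E^c}\|_2^2=\lambda(E)\|z\|_2^2$, so noise of relative size $\lambda(E)^{1/2}$ makes $z$ indistinguishable from 0.

**Remark 2.** These statements concern least squares. We make no claim about the stability of the $O(n\log n)$ successive decoder. We also do not know whether $n^{1+\varepsilon}$ in Theorem 1(b) can be replaced by $O(n)$.

### B. Sparse recovery

Suppose a signal with known support $E$ is measured with the rows $\chi_w/\sqrt n$, $w\in H$, in white noise of unit variance. The least-squares error has covariance $P_E^{-1}$, so Theorem 1(b) bounds it at every density $p<s$. On the other hand, Theorem 1(c) rules out a restricted isometry property at any constant density, even on typical supports.

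The unnormalized 0/1 matrix is also polynomially conditioned. The orthonormal Hadamard matrix equals $M^{\otimes m}G_n$, where $M=2^{-1/2}\left(\begin{smallmatrix}1&0\\1&-2\end{smallmatrix}\right)$ has norm $(1+\sqrt5)/2<2^{0.7}$. Its rows in $H$ involve only rows of $G_n$ in $H$, so $\|Pf\|_2\le\|M\|^m\|R_nf\|_2$. Hence the columns of $R_n$ in $E$ have least singular value at least $n^{-0.7-\alpha/2}$ with high probability.

## V. Proofs of the Theorems

**Proof of Theorem 3.** Fix $p<p_1<p_2<p_3<s$ and let $k=\lfloor\frac14\log m\rfloor$. The positive constants $c,c_1,c_2$ and all implied constants depend only on these five densities. Call a word $w$ *low* if $\rho_w(p_2)\le1/2$, and *high* otherwise.

Say that a pair $(w,q)$ *costs* $L$ if, for $E'\sim\mathrm{Ber}(q)$ in $\Omega_{m-|w|}$,
$$\mathbb P\{\Lambda(A_w,E')>L\}\le m^{O(1)}n^{-2}.$$
This remains true if $q$ is decreased. All words below have length $O(\log m)$, so union bounds over them preserve the form of this probability. We must show that the empty word with $q=p$ costs $O(m/\log m)$.

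*Step 0: applying Lemma 4.* Let $i\in\{1,2\}$ and $\delta=\log(\rho_w(p_{i+1})/\rho_w(p_i))$. We claim that
$$\delta\ge5\log m\quad\Longrightarrow\quad(w,\rho_w(p_i))\text{ costs }8m/\delta.\tag{5}$$
Take $\sigma=-\log\rho_w(p_{i+1})$. By (2), $\sigma=O(\delta)$. Since $p_{i+1}<s$, the set $A_w$ contains every $v$ with $\rho_v(2^{-\sigma})>1/2$. If $2^{\operatorname{wt}(v)}\le8m/\delta$, then $\operatorname{wt}(wv)=O(\log m)$, and (1) gives $\rho_{wv}(s)\ge2^{-8m\sigma/\delta}\ge n^{-O(1)}$. So $v\in A_w$ once $C$ is large enough, and Lemma 4 gives (5).

*Step 1: high words.* Consider at most $2^k$ distinct high words $w$, each satisfying
$$k\le|w|=O(\log m),\qquad1-\rho_w(p_2)\ge2^{-O(2^k)}.$$
We show that the costs of the pairs $(w,\rho_w(p_2))$ add up to at most $m^{1-c_2}$.

For $1/2\le y<y'<1$ we have $\ln(1/y)\ge(1-y)/(2y)$ and $\ln(1/y')\le(1-y')/y'$. With Lemma 2(b), this gives
$$\frac{\log\rho_w(p_2)}{\log\rho_w(p_3)}\ge2^{\Delta_w(p_2,p_3)-1}\ge m^{c_1}\tag{6}$$
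for some $c_1<1$. By (2), the lower bound $m^{c_1}$ also holds for every extension of $w$.

Let $\mathcal S$ be the set of all words with $\Delta_v(p_3,s)<2\log m$. By Lemma 2, it consists of $m^{o(1)}$ words of length $O(\log m)$. Apply Lemma 1(a) repeatedly, starting from $w$, and stop at a word $v$ as soon as one of the following holds.

- *$\rho_v(p_3)\le1/2$.* By (6), $\log(\rho_v(p_3)/\rho_v(p_2))\ge m^{c_1}-1$. By (5), the pair $(v,\rho_v(p_2))$ costs $O(m^{1-c_1})$.
- *$\rho_v(p_3)>1/2$ and $v\notin\mathcal S$.* Put $u=1-\rho_v(p_2)$. Then $u\ge1-\rho_v(p_3)\ge\frac12m^2(1-\rho_v(s))$. By the martingale property and Markov's inequality, $A_v$ misses at most a fraction $\eta=2(1-\rho_v(s))$ of the words. By Lemma 3, the pair costs $\log(4/u)$. If $v=w$, this is $O(2^k)$. Otherwise the parent of $v$ lies in $\mathcal S$, so Lemma 2(a) and (1) give $u\ge m^{-O(1)}$, and the cost is $O(\log m)$.

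Only words of $\mathcal S$ are split. Hence $w$ costs $O(2^k)$ if $w\notin\mathcal S$, and $O(|\mathcal S|m^{1-c_1})$ otherwise. The total is $O(4^k+|\mathcal S|^2m^{1-c_1})\le m^{1-c_2}$.

*Step 2: low words.* Put $\pi_w=-\log\rho_w(p_1)$ and $\delta_w=\log(\rho_w(p_2)/\rho_w(p_1))$. For low $w$, Lemma 2(b) and (2) give
$$\pi_w\ge\delta_w+1\ge\Delta_w(p_1,p_2)\ge c|w|,\qquad\delta_w\ge c\,\pi_w.\tag{7}$$
Fix an integer $N$, independent of $m$, such that all low words of length $Nk$ have $\delta_w\ge5\log m$. Put $\gamma_j=(1+\zeta)^{2(N-j)}$, where $\zeta>0$ is chosen so that $p_1^{\gamma_0}=p$.

We prove the following by downward induction on $j$: if $|a|=jk$ and $a$ is low or empty, then $(a,\rho_a(p_1)^{\gamma_j})$ costs $O(m/\log m)$. The case $j=0$ is the theorem, and the case $j=N$ follows from (5).

Let $j<N$. We apply Lemma 5 to $A_a$ and a set of density $\rho_a(p_1)^{\gamma_j}$, indexing the branches by the extensions $w$ of $a$ by $k$ letters. By (2), the set $E_w$ has density at most $2^{-\gamma_j\pi_w}$. Let $\mathcal C_0$ consist of the high extensions. For $i\ge1$, let $\mathcal C_i$ consist of the low ones with
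$$(1+\zeta)^{i-1}\le\pi_w<(1+\zeta)^i.$$
Membership of $y$ in $D_i$, or in $E_w\cup D_1$, depends only on the block $\Omega_k\times\{y\}$. So these are again Bernoulli sets.

Since $\gamma_j\ge(1+\zeta)\gamma_{j+1}+\zeta$, the density of $D_i$ is at most
$$2^{-\gamma_{j+1}(1+\zeta)^i}\sum_{w\text{ low},\ |w|\ge k}2^{-\zeta\pi_w}.$$
By (7) and Lemma 2(c), the sum is a tail of a convergent series, hence $o(1)$. Therefore $D_i$ has density at most $\rho_w(p_1)^{\gamma_{j+1}}$ for every $w\in\mathcal C_i$.

By (7), every low extension has $\pi_w\ge ck$. Thus only $O(1)$ nonempty classes have $(1+\zeta)^{i-1}<(5/c)\log m$, and each of them costs $O(m/\log m)$ by induction. In every other class, (5) and (7) give the cost $O(m(1+\zeta)^{-i})$. These costs also sum to $O(m/\log m)$.

It remains to treat $w\in\mathcal C_0$. The set $D_1$ has density $o(1)$. By Harris's inequality, a point lies outside $E_w\cup D_1$ with probability at least
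$$(1-o(1))(1-\rho_w(p_1))\ge1-\rho_w(p_2).$$
The last inequality is immediate if $\rho_w(p_1)\le1/4$, since $w$ is high. Otherwise it follows from $\frac{1-\rho_w(p_1)}{1-\rho_w(p_2)}\ge\frac14\,2^{\Delta_w(p_1,p_2)}\to\infty$. So $E_w\cup D_1$ has density at most $\rho_w(p_2)$. Also $1-\rho_w(p_2)\ge2^{-O(2^k)}$ by (1), because $a$ is low or empty. Step 1 now bounds the total cost of $\mathcal C_0$ by $m^{1-c_2}$. Since $2\cdot4^k\le2\sqrt m$, the induction is complete. ∎

**Proof of Theorem 2.** If $\theta_n\le n^{-C}$, then $A\subseteq H$, so $\|z\|_A=0$ for $z\in\ker R_n$. By (3), $\|z\|_1\le2^{\Lambda(A,E)}\|z1_{E^c}\|_1$. Apply Theorem 3. ∎

**Proof of Theorem 1(a) and (b).** We may assume $\alpha+\varepsilon<1$. Put $\beta=n^{-\alpha-\varepsilon/2}$. Choose $p<q<q'<s$ such that $\gamma=\log q/\log q'$ satisfies $\gamma(\alpha+\varepsilon/2)>1$.

*A trace bound at density $q'$.* Let $E'\sim\mathrm{Ber}(q')$, and take $A$ from Theorem 3 for this density. Let $P'$ be the projection on the span of $\{\chi_w:w\in A\cup H\}$. The words of $A\setminus H$ have weight $O(\log m)$, so $P'-P$ has rank $t\le n^{o(1)}$. With probability at least $1-1/n$, every $f$ supported on $E'$ satisfies
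$$\|f\|_1\le K\|P'f\|_1\le K\sqrt n\,\|P'f\|_2,\qquad K=n^{o(1)}.$$
In particular $P'_{E'}$ is invertible. For a sign vector $\xi$ on $E'$, take $f=(P'_{E'})^{-1}\xi$. Then $\|P'f\|_2^2=\xi^Tf\le\|f\|_1$, so $\xi^T(P'_{E'})^{-1}\xi\le K^2n$. Averaging over $\xi$ gives $\operatorname{tr}(P'_{E'})^{-1}\le K^2n$.

List eigenvalues in increasing order. Weyl's inequality gives $\lambda_{i+t}(P_{E'})\ge\lambda_i(P'_{E'})$, and therefore
$$\sum_{i>t}1/\lambda_i(P_{E'})\le K^2n.\tag{8}$$

*A pointwise bound at density $q$.* For a set $F$, let
$$h_x(F)=\sup_{f\ne0,\ \operatorname{supp}f\subseteq F}\ \frac{f(x)^2}{\|f\|_2^2+\|Pf\|_2^2/\beta},$$
with $h_x(\emptyset)=0$. This is increasing in $F$. It equals the $(x,x)$ entry of $\beta(P_F+\beta I)^{-1}$ if $x\in F$, and 0 otherwise.

The sum $\sum_xh_x(E')=\sum_i\beta/(\lambda_i+\beta)$ is at most $t+\beta K^2n$ when (8) holds, and is always at most $n$. By translation invariance, $\mathbb E\,h_x(E')\le\beta n^{o(1)}$ for every $x$. For $F\sim\mathrm{Ber}(q)$, Markov's inequality and (2) now give
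$$\mathbb P\{h_x(F)>m^{-2}\}\le(\beta n^{o(1)})^\gamma=o(1/n).$$
So with high probability, $h_x(F)\le m^{-2}$ for all $x$.

*Passing to density $p$.* Fix such an $F$. Obtain $E$ by deleting each point of $F$ independently with probability $\eta=1-p/q$. Let $\Pi$ be the spectral projection of $P_F$ for the eigenvalues at most $\beta$. Since $\Pi\preceq2\beta(P_F+\beta I)^{-1}$, its diagonal entries are at most $2m^{-2}$.

We use the matrix Chernoff bound [16]: if independent positive semidefinite matrices of order at most $n$ have norm at most $b$, and their sum has mean $\eta I$, then the sum is $\succeq\frac\eta2I$ except with probability $ne^{-\eta/(8b)}$. Apply it to the matrices $1_{x\notin E}\,\Pi e_xe_x^T\Pi$, $x\in F$, on the range of $\Pi$. With high probability,
$$\|g1_{F\setminus E}\|_2^2\ge\tfrac\eta2\|g\|_2^2\qquad\text{for all }g\text{ in the range of }\Pi.$$
Let $f$ be supported on $E$, and write $g=\Pi f$ and $g'=f-g$. On $F\setminus E$ we have $g'=-g$. Hence $\|g'\|_2^2\ge\frac\eta2\|g\|_2^2$, which gives $\|g'\|_2^2\ge\frac\eta3\|f\|_2^2$. Thus
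$$\|Pf\|_2^2\ge\beta\|g'\|_2^2\ge\tfrac{\eta\beta}3\|f\|_2^2,$$
proving (a).

For (b), note that the proof of (8) applies equally at density $p$. By (a), the remaining $t$ eigenvalues contribute at most $tn$ to the trace. ∎

**Proof of Theorem 1(c).** Let $j=j(m)$ be the largest integer with $2^{m-j}p^{2^j}\ge m$. Then $2^j=O(m)$, and $j\to\infty$. Maximality gives $p^{2^j}\le n^{-1/2+o(1)}$. For the infinitely many $m$ with $j(m)>j(m-1)$, the defining inequality fails at $m-1$, which gives $p^{2^j}\le n^{-1+o(1)}$.

With probability at least $1-e^{-m}$, some block of level $j$ is contained in $E$. Let $f=(-1)^{x_1+\dots+x_j}$ on this block, and $f=0$ elsewhere. Then $|\hat f|$ is constant on the words beginning with $1^j$ and vanishes on the others. Hence
$$\lambda(E)\le\|Pf\|_2^2/\|f\|_2^2=\mathbb P_v\{\rho_v(s^{2^j})>\theta_n\},$$
where $v$ is uniform in $\Omega_{m-j}$.

By the maximal inequality, the martingale started at $s^{2^j}$ reaches $n^{-\varepsilon/2}$ with probability at most $n^{\varepsilon/2}s^{2^j}$. On a path that stays below this level, each 1 doubles $-\log\rho$. Each 0 lowers it by at most 1, and so multiplies it by at least $1-2/(\varepsilon m)$. The final value of $-\log\rho$ is therefore at least $c_\varepsilon2^{\operatorname{wt}(v)}$ for a constant $c_\varepsilon>0$. Such a path can end above $\theta_n$ only if $\operatorname{wt}(v)=o(m)$, which leaves $n^{o(1)}$ words. We conclude that
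$$\lambda(E)\le n^{\varepsilon/2}s^{2^j}+n^{-1+o(1)}.$$
Both claims follow from $s^{2^j}=(p^{2^j})^\alpha$. ∎

**Proof of the claim in Remark 1.** Let $s^{1/0.51}<p<s$, so that $\alpha>0.51$. Along the sequence just constructed, (1) shows that every $w$ beginning with $1^j$ has
$$1-\rho_w(s)\ge(1-n^{-\alpha+o(1)})^n>2^{-n^{0.49}}.$$
The cutoff $1-2^{-n^{0.49}}$ discards all these rows. The vector $f$ above then lies in the kernel, and with high probability it is supported on $E$. ∎

## Appendix: Proofs of the Lemmas

**Proof of Lemma 1.** (a) Let $f$ be supported on $E$, and put $\kappa_i=2^{\Lambda(A_i,E_i)}-1$. For every $y$, we have $|f(0,y)|+|f(1,y)|=\max(|f_0(y)|,|f_1(y)|)$. Outside $E_1$, we have $|f_1|=|f_0|$. By (3) and (4),
$$\|f\|_1\le\|f_0\|_1+\|f_11_{E_1}\|_1\le\kappa_0\|f\|_A+\kappa_1(1+\kappa_0)\|f\|_A.$$
The total coefficient is $(1+\kappa_0)(1+\kappa_1)-1$.

(b) The case $d=0$ is immediate. The rest follows by induction from (a), since the section of the row set $I(E)$ at the letter $i$ is $I(E_i)$.

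(c) Suppose $f\neq0$ is supported on $E$, and let $v$ be the first word with $\hat f(v)\neq0$. We claim that $v$ is a pivot. If $v$ begins with 0, then $f_0$ is supported on $E_0$. If $v$ begins with 1, then $f_0=0$, which forces $f_1$ to be supported on $E_1$. In both cases the claim follows by induction.

Consequently $f\mapsto\hat f|_{I(E)}$ is injective on the functions supported on $E$, and it is bijective by dimension. Given $f$ and $w\notin I(E)$, choose $g$ supported on $E$ with $\hat g=\hat f$ on the pivots before $w$, and $\hat g=0$ on the other pivots. The claim, applied to $f-g$, gives $\hat f(w)=\hat g(w)$. By (b),
$$|\hat g(w)|\le\|g\|_1\le2^{|E|}\|g\|_{I(E)}\le2^{|E|}\sum_{v\in I(E)}|\hat g(v)|.$$
The last step uses the function $2^{-d}\sum_{v\in I(E)}\hat g(v)\chi_v$ in the definition of the seminorm. ∎

**Proof of Lemma 2.** (a) Write $x=(x')^\gamma$ with $\gamma>1$. By (2),
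$$\Delta_w\ge\log\frac{\rho_w(x')}{\rho_w(x)}\ge\Big(1-\frac1\gamma\Big)\log\frac1{\rho_w(x)}.$$
The second bound follows by the symmetry in (1). Let $C_0$ be a constant that works for both.

(b), (c) The gap is the length of the interval $[\rho_w(x),\rho_w(x')]$ in the coordinate $\log\frac y{1-y}$. In this coordinate, $r$ has derivative $2/(1+y)\ge1$ and $\ell$ has derivative $2/(2-y)\ge1$. The map $\ell\circ r$ has derivative
$$\frac4{(1+y)(2-y^2)}\ge\frac43,$$
and by symmetry the same lower bound holds for $r\circ\ell$.

Split $w$ into $j$ maximal runs of equal letters, and let $\Gamma_i$ be the gap after $i$ runs. Then $0<\Gamma_0\le\Gamma_1\le\dots\le\Gamma_j=\Delta_w$ and $\Gamma_{i+2}\ge\frac43\Gamma_i$.

Suppose run $i$ consists of $a$ ones and starts from the pair $y<y'$. Applying (a) at its end and at its start gives
$$2^a\log(1/y)\le C_0\Gamma_i,\qquad\log(1/y)\ge1-y'\ge2^{-C_0\Gamma_i}.$$
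Hence $a\le2C_0\Gamma_i$. Runs of zeros are symmetric. Thus $|w|\le2C_0\sum_i\Gamma_i\le16C_0\Delta_w$, proving (b). If $\Delta_w\le D$, then $w$ has $O(\log D)$ runs, each of length $O(D)$. This proves (c). ∎

**Proof of Lemma 3.** Let $Q$ be the projection on $\{z:\hat z=0\text{ on }A\}$, and let $\mathcal B$ be the unit $\ell_1$ ball of this space. Then $|Q(x,y)|\le\eta$ and $\sum_yQ(x,y)^2=Q(x,x)\le\eta$. Put $\xi_x=1_{x\notin E}$ and
$$Y=\sup_{z\in\mathcal B}\Big|\sum_x(\xi_x-u)|z(x)|\Big|.$$

Let $\epsilon_x$ be independent uniform signs. The contraction principle [17, Theorem 4.12] implies that, for convex increasing $\Phi$ and a bounded set $T$ of vectors,
$$\mathbb E\,\Phi\Big(\tfrac12\sup_{a\in T}\Big|\sum_x\epsilon_x|a_x|\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{a\in T}\Big|\sum_x\epsilon_xa_x\Big|\Big).$$
Take $t=1/(64\eta)$. Symmetrization, contraction and the identity $z=Qz$ give
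$$\mathbb Ee^{tY}\le\mathbb E\exp\Big(4t\sup_{z\in\mathcal B}\Big|\sum_x\epsilon_x\xi_xz(x)\Big|\Big)\le\mathbb E\,e^{4t\|Q(\epsilon\xi)\|_\infty}\le2n\,e^{16t^2u\eta}.$$
The last step uses $\mathbb Ee^{a\epsilon_y\xi_y}=1+u(\cosh a-1)\le e^{ua^2}$ for $|a|\le1$. By Markov's inequality, $\mathbb P\{Y>u/2\}\le2ne^{-u/(256\eta)}$.

If $Y\le u/2$, then $\|z\|_1\le\frac2u\|z1_{E^c}\|_1$ on the range of $Q$. Let $f$ be supported on $E$, and let $\hat g=\hat f$ on $A$. Taking $z=f-g$ gives $\|f\|_1\le(1+2/u)\|g\|_1$. Hence $2^{\Lambda(A,E)}\le4/u$. ∎

**Proof of Lemma 4.** We split $E$ into small clusters, each of which can be decoded inside its own block.

Let $\tau=\lceil\sigma+\log m+3\rceil$. Give a point the load $X=\tau$ if it lies in $E$, and $X=0$ otherwise. Give a block $b$ with children $b',b''$ the load
$$X(b)=(X(b')-1)_++(X(b'')-1)_+.$$
This is a form of the Derrida–Retaux recursion [18]. For a point, let $U(b)=E\cap b$. For a larger block, let $U(b)$ be the union of the sets $U(b')$ over its children of positive load.

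Call $b$ *closed* if $X(b)=0$ or $b$ is the root, and in that case call $U(b)$ its *cluster*. Each point of $E$ lies in exactly one cluster, that of its lowest closed ancestor.

For $W\subseteq E\cap b$, let $L_b(W)$ be the number of edges in the union of the tree paths from $W$ to $b$. Induction on the level gives
$$\tau|W|-L_b(W)\le X(b),\qquad\text{with equality for }W=U(b).\tag{9}$$

*Clusters are small.* For a point $z$, let $V_z$ be the union of the clusters of the closed blocks containing $z$. Call the path from $z$ to the root the spine. By (9) and $X\ge0$, the paths from $V_z$ to the root use at most $\tau|V_z|$ edges outside the spine.

We count the sets of size $\nu$ with this property. List the points of such a set in any order. For each point, record the lowest vertex of its path that lies on the spine or on an earlier path. There are at most $\nu(m+1)$ choices for this vertex. Then record the descent from that vertex to the point, which takes one bit per new edge. The number of sets is therefore at most
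$$(\nu(m+1))^\nu2^{\tau\nu}/\nu!\le(e(m+1)2^\tau)^\nu.$$
The probability that one of them lies in $E$ is at most $(16e\,m(m+1)2^{-\delta})^\nu\le2^{-\delta\nu/2}$. Summing over $z$ and $\nu>8m/\delta$ gives at most $2n^{-3}\le n^{-2}$. We may thus assume that $|V_z|\le8m/\delta$ for all $z$.

*The pivots of a cluster are available.* Let $b$ be a closed block of level $j$. View its cluster $T$ as a subset of $\Omega_j$, and let $v\in I(T)$. We claim that
$$\{v\}\times\Omega_{d-j}\subseteq A.\tag{10}$$
Unfold the definition of $T_v\neq\emptyset$, keeping one child at each letter 0 and both children at each letter 1. This produces $W\subseteq T$ with $|W|=2^{\operatorname{wt}(v)}$ and $\tau|W|-L_b(W)=y_j$, where
$$y_0=\tau,\qquad y_i=(1+v_i)(y_{i-1}-1).$$
If $b$ is the root, then $2^{\operatorname{wt}(v)}\le|T|\le8m/\delta$, so $v\in A$.

Otherwise $y_j\le0$ by (9). Let $i^*$ be the first index with $y_i\le3$. Put $h=\tau-\sigma\ge4$ and $\mu_i=-\ln(1-\rho_{v_1\dots v_i}(2^{-\sigma}))$. A letter 0 doubles $\mu$. A letter 1 replaces $\mu$ by at least $\min(\mu,\mu^2)/4$: the new value is at least $(1-e^{-\mu})^2$, which suffices for $\mu\le1$, and at least $\mu-\ln2$, which suffices for $\mu\ge1$.

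It follows by induction that $\mu_i\ge2^{h-y_i}$ for $i\le i^*$. Indeed $\mu_0\ge2^{-\sigma}$, the step for a letter 0 is exact, and for $y\ge4$,
$$\min(2^{h-y-2},\,2^{2h-2y-2})\ge2^{h-(2y-2)}.$$
Hence $\mu_{i^*}\ge2^{h-3}\ge m$. By (1), every extension of $v_1\dots v_{i^*}$ to length $d$ has value at least $(1-e^{-m})^n>1/2$. This proves (10).

*Decoding.* Let $f$ be supported on $E$, and let $\hat g=\hat f$ on $A$. For a closed block $b$ with cluster $T$, (10) gives $f_v=g_v$ for all $v\in I(T)$. So the restrictions of $f$ and $g$ to $b$ have the same coefficients on $I(T)$. Lemma 1(b) and (3) give
$$\|f1_T\|_1\le(2^{|T|}-1)\big(\|g1_b\|_1+\|f1_{b\setminus T}\|_1\big).$$

Let $F(b)$ be $\|g1_b\|_1$ plus the $\ell_1$ mass of $f$ on the clusters of all closed blocks contained in $b$. If $b$ is closed, every point of $(E\cap b)\setminus T$ belongs to a cluster strictly below $b$. The last inequality then yields
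$$F(b)\le2^{|T|}(F(b')+F(b'')).$$
If $b$ is not closed, $F(b)=F(b')+F(b'')$. At a point $z$, we have $F=|g(z)|$. At the root we obtain
$$\|f\|_1+\|g\|_1\le\sum_z2^{|V_z|}|g(z)|\le2^{8m/\delta}\|g\|_1.$$
Minimizing over $g$ completes the proof. ∎

**Proof of Lemma 5.** Let $f$ be supported on $E$. We process the words of $\Omega_k$ in groups. First come the words of $\mathcal C_0$, one at a time in lexicographic order. Then come the classes $\mathcal C_1,\dots,\mathcal C_J$. Let $S$ be $\|f\|_A$ plus the sum of $\|f_v\|_1$ over the words $v$ in the groups already processed.

Let $w$ be in the current group. Put $D=E_w\cup D_1$ if $w\in\mathcal C_0$, and $D=D_i$ if $w\in\mathcal C_i$ with $i\ge1$. The pivots of the slice $\{x\in\Omega_k:(x,y)\in E\}$ are the words $v$ with $y\in E_v$. So if $y\notin D$, then $w$ is not a pivot of this slice, and all its pivots before $w$ have been processed. Lemma 1(c) gives
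$$|f_w(y)|\le2^{2^k}\sum_{v\text{ processed}}|f_v(y)|\qquad(y\notin D).$$
Summing over $y$ and using (3) and (4), we get $\|f_w\|_1\le2^{\Lambda(A_w,D)+2^k}S$.

If $\Lambda^*$ is the largest of these losses in the group, processing the group multiplies $S$ by at most
$$1+2^{k+2^k+\Lambda^*}\le2^{2^{k+1}+\Lambda^*}.$$
There are at most $2^k$ nonempty groups. Initially $S=\|f\|_A$. At the end, Fourier inversion on $\Omega_k$ gives $S\ge\|f\|_A+\|f\|_1$. The lemma follows. ∎
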